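# The Price of an Unknown Graph in Linear Regression When n < v

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of one coefficient in a Gaussian linear regression with $n$ observations and $v$ further covariates. Both the response and the covariate of interest may depend on all the further covariates, with signal-to-noise ratios at most $r^2$. The further covariates have a well-conditioned covariance matrix and an unknown conditional independence graph of maximum degree $d$. Suppose that $v/n\to\gamma\in(0,\infty)$ and $d=n^{a+o(1)}$, where $0<a<1/2$ and $1/(1-2a)$ is not an integer. We prove that $n$ times the standardized minimax mean squared error is asymptotically
$$1+\gamma+\gamma^2+\cdots+\gamma^m,\qquad m=\lceil 1/(1-2a)\rceil,$$
up to a factor between $1$ and $1+2r^2+2r^4$. The constant is therefore exact as $r\to0$. For $\gamma\ge1$, root-$n$ estimation is possible if and only if $\limsup\log d/\log n<1/2$. We also find the minimax exponent when $v$ is a larger power of $n$. Finally, if $v\ge n$ grows polynomially and $d\to\infty$, no unbiased estimator has worst-case variance of order $1/n$.

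**Keywords:** graphical model, unbiased estimation, minimax risk, bias–variance trade-off, higher-order influence function

## 1. Introduction

Suppose that we observe $n$ independent copies of a centred Gaussian vector $(W,X,Y)$. Here $Y$ is the response, $W$ is the covariate of interest and $X\in\mathbb R^v$ contains the remaining covariates. We can write
$$Y=\beta_0W+\beta'X+\epsilon,\qquad W=\pi'X+u, \tag{1}$$
where $X\sim N(0,\Sigma)$, $u\sim N(0,\tau^2)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. The aim is to estimate $\beta_0$.

For $n<v$, most methods need one of the two regressions in (1) to be sparse. The debiased LASSO uses sparsity of $\beta$ (Zhang & Zhang, 2014; van de Geer et al., 2014), and Bradic et al. (2022) use sparsity of $\pi$. Aldahmani & Dai (2015) proposed to leave the coefficients unrestricted and to use the graph of the covariates instead. Their graphical least squares estimator (GLSE) is unbiased for a given decomposable graph whose cliques have fewer than $n$ vertices. Joining $W$ to every other covariate enlarges each clique by only one, so both $\beta$ and $\pi$ may be dense. In practice, however, they select the graph from the data, and their theory does not cover that step.

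Other work on dense coefficients mainly treats two extremes. For known $\Sigma$, moment estimators attain the root-$n$ rate when $v$ is proportional to $n$ (Dicker, 2014; Chen et al., 2024). For unknown and unstructured $\Sigma$, Verzelen & Gassiat (2018) and Kong & Valiant (2018) show that the related problem of estimating explained variance is much harder. See also Celentano & Montanari (2021) and Lu (2026) for debiasing and linear functionals in the proportional regime. Between the extremes, higher-order influence functions (Robins et al., 2008; Liu et al., 2017) reduce the bias caused by estimating $\Sigma$, and each correction adds variance. We know of no earlier lower bound showing that these additions are unavoidable with their exact constants.

This paper proves such a bound when the graph of $X$ is unknown and has maximum degree $d$. Put $\gamma=v/n$ and $\eta=d/\sqrt n$. Under Conditions 1 and 2 below, with $d\to\infty$ and $\eta\le1$, an estimator whose bias is polynomially smaller than $\eta^{m-1}$ has standardized worst-case variance at least
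$$(1-o(1))(1+\gamma+\cdots+\gamma^m)/n .$$
A higher-order estimator gives a matching upper bound, with the same constant when the confounding is weak. Since an estimator with small risk has small bias, we obtain the minimax risk over all estimators. As the degree grows, this risk passes through the partial sums of the series for $1/(1-\gamma)$, the variance inflation of least squares. When $n<v$ the series diverges, and root-$n$ estimation is lost at $d=n^{1/2-o(1)}$.

Section 2.1 fixes the notation. Section 2.2 proves the lower bound and Section 2.3 constructs the estimator. Section 3 derives the minimax results and the consequence for unbiased estimation. Section 4 lists what remains open.

## 2. Method

### 2.1 Notations

#### 2.1.1 Graphs and Parameters

Let $K=\Sigma^{-1}$. The graph of $X$ has vertices $1,\dots,v$ and an edge $\{i,j\}$ whenever $i\ne j$ and $K_{ij}\neq0$. Fix constants $L>1$ and $r>0$, and let $d\ge1$ be an integer. Let $\Theta$ be the set of parameters in (1) that satisfy the following condition.

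**Condition 1**

*(a) The graph of $X$ has maximum degree at most $d$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.*

*(b) $\sigma,\tau\in[1/L,L]$, $|\beta_0|\le L$, $\pi'\Sigma\pi\le r^2\tau^2$ and $\beta'\Sigma\beta\le r^2\sigma^2$.*

An invertible linear transformation of $X$ changes none of the quantities in (b). For an estimator $T$ of $\beta_0$, define the standardized worst-case bias, variance and risk by
$$\mathcal B(T)=\sup_\Theta\frac\tau\sigma|\mathbb ET-\beta_0|,\quad
\mathcal V(T)=\sup_\Theta\frac{\tau^2}{\sigma^2}\operatorname{var}(T),\quad
\mathcal R(T)=\sup_\Theta\frac{\tau^2}{\sigma^2}\mathbb E(T-\beta_0)^2 .$$
The minimax risk is $\mathcal R^*=\inf_T\mathcal R(T)$. Limits are taken as $n\to\infty$, with $v$, $d$ and $T$ depending on $n$. We write
$$\gamma=v/n,\qquad \eta=d/\sqrt n,\qquad \kappa_m=1+\gamma+\cdots+\gamma^m,$$
and assume the following throughout.

**Condition 2** *$\liminf v/n>0$ and $\limsup \log v/\log n<\infty$.*

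The letter $C$ denotes constants that may depend on any fixed quantity, but not on $n$ or on the parameter. A quantity is *negligible* if it is $O(n^{-q})$ for every fixed $q$.

#### 2.1.2 Matrices and Derivatives

We write $|w|$ for the Euclidean norm. For a matrix, $\|A\|$, $\|A\|_F$, $\|A\|_\infty$ and $\|A\|_{\max}$ are the spectral norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry. Put $[w_1,w_2]=w_1w_2'+w_2w_1'$.

Let $\Gamma$ be the covariance matrix of $(W,X,Y)$. It determines all the parameters. The coordinate vectors of $\mathbb R^{v+2}$ are $e_W,e_1,\dots,e_v,e_Y$, and vectors and matrices on $\mathbb R^v$ are extended by zeros. Let $\partial_A$ be the derivative with respect to $\Gamma$ in the symmetric direction $A$. Define
$$\mathcal D_0(w)=\partial_{[e_W,w]},\qquad \mathcal D_{k+1}(w)=\sum_{i=1}^v\mathcal D_k(e_i)\,\partial_{[e_i,w]}. \tag{2}$$
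Thus $\mathcal D_k(e_Y)$ is a sum over the $v^k$ walks from $W$ to $Y$ through $k$ covariates. The vector $w$ is always held fixed during differentiation.

The next lemma is a bound of Bhattacharyya (1946) type.

**Lemma 1** *Let $T$ be a bounded statistic and $f(\Gamma)=\mathbb E_\Gamma T$. Suppose that $\|\Gamma\|,\|\Gamma^{-1}\|\le C$, and fix $k$ and $m$.*

*(a) For $k\ge1$, $|\partial_{A_1}\cdots\partial_{A_k}f|\le C\operatorname{sd}(T)\,n^{k/2}\prod_j\|A_j\|_F$.*

*(b) $|\mathcal D_k(w)f|\le C\operatorname{sd}(T)\,|w|\,(n^{k+1}v^k)^{1/2}$.*

*(c) If $\|\Gamma-I\|=o(1)$, then for all real $x_0,\dots,x_m$,*
$$\Big|\sum_{k=0}^m x_k\mathcal D_k(e_Y)f\Big|^2\le(1+o(1))\operatorname{var}(T)\sum_{k=0}^m x_k^2n^{k+1}v^k .$$

*Proof.* Let $p$ be the density of the sample on $\mathbb R^n\otimes\mathbb R^{v+2}$. The heat equation gives $\partial_Ap=\frac12\nabla'(I_n\otimes A)\nabla p$. Each derivative of $f$ in the lemma is therefore $\mathbb E(T\Psi_t)$, where $\Psi_t=t(\nabla)p/p$ and $t(\nabla)$ is a homogeneous differential operator with a constant coefficient tensor $t$.

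Differentiate the identity
$$\mathbb E\{p(\cdot+x)\,p(\cdot+y)/p^2\}=\exp\{x'(I_n\otimes\Gamma^{-1})y\}$$
at $x=y=0$. This shows that the $\Psi_t$ are centred and that tensors of different orders give uncorrelated variables. For a tensor of order $s$ with symmetrization $\bar t$, it gives
$$\mathbb E\Psi_t^2\le\|\Gamma^{-1}\|^s\,s!\,|\bar t|^2=\|\Gamma^{-1}\|^s\sum_\phi\langle t,\phi t\rangle , \tag{3}$$
where $\phi$ runs over the permutations of the $s$ slots. In (a), $|t|^2=\prod_j(n\|A_j\|_F^2/4)$, so the Cauchy–Schwarz inequality proves the claim.

The tensor of $\mathcal D_k(w)$ has $2k+2$ slots and is the product of
$$t_1=I_n^{\otimes(k+1)}\quad\text{and}\quad t_2=e_W\otimes I_v^{\otimes k}\otimes w .$$
Its squared norm is $n^{k+1}v^k|w|^2$, which proves (b).

For (c), take $w=e_Y$. The factor $t_1$ pairs the slots $(1,2),(3,4),\dots$, and $t_2$ pairs $(2,3),\dots,(2k,2k+1)$. The number $\langle t_1,\phi t_1\rangle$ is $n^{k+1}$ if $\phi$ preserves the first pairing, and at most $n^k$ otherwise. The number $\langle t_2,\phi t_2\rangle$ is zero unless $\phi$ fixes the first and last slots. In that case it is $v^k$ if $\phi$ preserves the second pairing, and at most $v^{k-1}$ otherwise. Only the identity fixes slot 1 and preserves both pairings. The sum in (3) is therefore $(1+o(1))n^{k+1}v^k$. Orthogonality and the Cauchy–Schwarz inequality give (c). ∎

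### 2.2 The Idea of the Lower Bound

**Theorem 1** *Suppose that $d\to\infty$ and $d\le\sqrt n$. Fix $m\ge1$ and $c>0$. Under Conditions 1 and 2, every estimator with $\mathcal B(T)\le n^{-c}\eta^{m-1}$ satisfies*
$$\mathcal V(T)\ge(1-o(1))\,\kappa_m/n .$$

The proof has two steps. First, an estimator that works for all sparse graphs yields one that works for a family of dense concentration matrices. Second, within that family we move $\beta_0$ along a curve of random low-rank perturbations, on which the Fisher information is at most about $n/\kappa_m$.

Let $\Theta_\delta$ be the set of parameters that satisfy Condition 1(b) and
$$\|K-I\|_{\max}\le\delta/v ,$$
with no restriction on the graph. Define $\mathcal B_\delta$ and $\mathcal V_\delta$ by taking suprema over $\Theta_\delta$ instead of $\Theta$.

#### 2.2.1 From Sparse Graphs to Dense Matrices

The following argument combines moment matching (see Cai & Low, 2011) with Lindeberg's replacement method (see Chatterjee, 2006).

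**Proposition 1** *Suppose that $d\to\infty$ and $d\le\sqrt n$. Fix $c,q>0$ and put $\delta=n^{-3c}\eta$. For all large $n$ and every estimator with $|T|\le n^q$, there is an estimator $\bar T$ with $|\bar T|\le n^q$ such that*
$$\mathcal B_\delta(\bar T)\le\mathcal B(T)+n^{-q},\qquad \mathcal V_\delta(\bar T)\le\mathcal V(T)+n^{-q}.$$

*Proof.* Let $J$ and $M$ be large fixed integers, chosen below. Put
$$p=n^{-c}d/v,\qquad \rho_l=n^{-1/2-lc}.$$

*Step 1: scalar distributions.* Let $\mu_0$ put mass $p/(2M)$ on each of $1/M,2/M,\dots,1$, and the remaining mass on $0$. Let $\ell_0,\dots,\ell_M$ be the Lagrange polynomials for the nodes $0,1/M,\dots,1$. Set
$$\mu_t(\{k/M\})=\int\ell_k(x+t)\,\mu_0(dx).$$
Then $\int g\,d\mu_t=\int g(x+t)\,\mu_0(dx)$ for every polynomial $g$ of degree at most $M$. Each mass differs from its value at $t=0$ by $O(|t|)$. Hence there is $c_M\in(0,1)$ such that, for $|t|\le c_Mp$, the measure $\mu_t$ is a probability distribution with mass at most $p$ outside $0$. If $\xi\sim\mu_t$, the first $M$ moments of $\xi-t$ are those of $\mu_0$.

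*Step 2: the estimator.* For symmetric $\Delta$ with $\|\Delta\|_\infty\le1/2$, let $T_\Delta$ be $T$ computed after replacing every observed $X$ by $(I+\Delta)^{-1/2}X$. For other $\Delta$, set $T_\Delta=0$.

Let $\Delta^\circ$ be symmetric with zero diagonal and
$$\Delta^\circ_{ij}=\sum_{l=1}^J\rho_l\,\xi^\circ_{lij}\qquad(i<j),$$
where the $\xi^\circ_{lij}$ are independent with law $\mu_0$. Let $\bar T$ be the average of $T_{\Delta^\circ}$ over $\Delta^\circ$. This definition does not involve the parameter.

Fix a parameter in $\Theta_\delta$. The transformed covariates have concentration matrix
$$K(\Delta)=I+\Delta+R(\Delta),\qquad R(\Delta)=(I+\Delta)^{1/2}(K-I)(I+\Delta)^{1/2}.$$
The binomial series shows that, when $\|\Delta\|_\infty,\|\tilde\Delta\|_\infty\le1/2$,
$$\|R(\Delta)-R(\tilde\Delta)\|_{\max}\le C(\delta/v)\|\Delta-\tilde\Delta\|_\infty . \tag{4}$$

*Step 3: a random matrix for which $K(\Delta)$ is almost sparse.* Start with $S_0=0$ and $R_1=R(0)$. At stage $l=1,\dots,J$, put $t_{lij}=(R_l)_{ij}/\rho_l$ for $i<j$. If this number is undefined or exceeds $c_Mp$ in absolute value, replace it by $0$. Given the past, draw the variables $\xi_{lij}\sim\mu_{t_{lij}}$ independently. Define the symmetric matrix $S_l$, with zero diagonal, and the matrix $R_{l+1}$ by
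$$(S_l-S_{l-1})_{ij}=\rho_l(\xi_{lij}-t_{lij}),\qquad R_{l+1}=R(S_l)-R(S_{l-1}).$$

Let $\mathcal E$ be the event that every vertex is involved in at most $d$ nonzero draws. Each draw is nonzero with conditional probability at most $p$. Therefore
$$\mathbb P(\mathcal E^c)\le v(eJvp/d)^d=v(eJn^{-c})^d, \tag{5}$$
which is negligible because $d\to\infty$.

On $\mathcal E$ we have $\|S_l-S_{l-1}\|_\infty\le\rho_l(d+vp)\le2n^{-lc}$. All the $R_l$ are then defined. The bound on $K-I$ and (4) give
$$\|R_l\|_{\max}\le Cn^{-(l-1)c}\delta/v=Cn^{-c}p\rho_l,\qquad 1\le l\le J+1 .$$
So no $t_{lij}$ is replaced when $n$ is large, and
$$K(S_J)=K^*+R_{J+1},\qquad K^*=I+\sum_{l=1}^J(S_l-S_{l-1}+R_l).$$
The off-diagonal entries of $K^*$ are $\sum_l\rho_l\xi_{lij}$, so its graph has maximum degree at most $d$. Also $\|K^*-I\|=o(1)$ and $\|R_{J+1}\|\le Cn^{-Jc}$.

A further transformation of the covariates by $(K^*)^{-1/2}K(S_J)^{1/2}$ would produce a parameter in $\Theta$. It would change the joint covariance by $O(\sqrt v\,n^{-Jc})$ in Frobenius norm. By Lemma 1(a), applied to $T$ and $T^2$, it would change the mean and variance of $T$ by $O(n^{2q}\sqrt{nv}\,n^{-Jc})$. Choose $J$ to make this $o(n^{-q})$. For each realization in $\mathcal E$, the estimator $T_{S_J}$ then has standardized absolute bias at most $\mathcal B(T)+o(n^{-q})$ and standardized variance at most $\mathcal V(T)+o(n^{-q})$ at the fixed parameter.

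*Step 4: replacement.* Let $F(\Delta)$ be the mean or the variance of $T_\Delta$ at the fixed parameter. Then $|F|\le n^{2q}$. On $\|\Delta\|_\infty<1/2$, every derivative of $(I+\Delta)^{-1/2}$ of fixed positive order in a direction $[e_i,e_j]$ has bounded Frobenius norm, again by the binomial series. Lemma 1(a) and the chain and product rules bound the $(M+1)$th derivative of $F$ in that direction by $Cn^{2q+(M+1)/2}$.

Order the triples $(l,i,j)$ by stage. Consider the hybrid matrices that use the increments $\rho_l(\xi_{lij}-t_{lij})$ up to some triple and the independent increments $\rho_l\xi^\circ_{lij}$ afterwards. Two consecutive hybrids differ in one increment. Condition on the earlier draws and on the later variables $\xi^\circ$. The two versions of this increment have the same first $M$ moments, and both are bounded by $2\rho_1$. By the argument for (5), the rest of the hybrid has $\|\cdot\|_\infty$ norm $o(1)$ except with negligible probability.

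Taylor's formula, summed over at most $Jv^2$ replacements, gives
$$|\mathbb EF(\Delta^\circ)-\mathbb EF(S_J)|\le Cv^2n^{2q-c(M+1)}+\text{a negligible term}.$$
Choose $M$ to make this $o(n^{-q})$. The mean of $\bar T$ is the average of the means of $T_{\Delta^\circ}$. By convexity, its variance is at most the average of their variances. Step 3 and (5) complete the proof. ∎

#### 2.2.2 The Lower Bound for Dense Matrices

**Proposition 2** *Fix $m\ge1$ and $c,q>0$, and let $n^{-C}\le\delta\le n^{-c}$. If $|T|\le n^q$ and $\mathcal B_\delta(T)=o(\delta^{m-1}/\log^{3m}n)$, then $\mathcal V_\delta(T)\ge(1-o(1))\kappa_m/n$.*

*Proof.* Fix an integer $M>m$ with $c(M+1-m)>q+1$. Put
$$r_n=1/\log n,\qquad s=r_n^3\delta,\qquad h_0=r_n^3s^{m-1},$$
so that $\mathcal B_\delta(T)=o(h_0)$. Define
$$g_k=(-\gamma)^k/\kappa_m\quad(0\le k\le m),\qquad g_k=0\quad(m<k\le M).$$

*Step 1: a curve of random covariance matrices.* Let $\lambda_j=sj/M$ for $1\le j\le M$. Solve the Vandermonde system
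$$\sum_{j=1}^M b_j\lambda_j^{k-1}=g_k,\qquad 1\le k\le M .$$
Dividing the $k$th equation by $s^{k-1}$ gives a fixed invertible system, so $|b_j|\le Cs^{1-m}$.

Split $\mathbb R^{2M}$ into $M$ planes, and let $\Lambda$ act as multiplication by $\lambda_j$ on the $j$th plane. For $0\le h\le h_0$, define $\omega$ and $\alpha=\alpha(h)$ by their components in that plane:
$$\omega_j=(0,\,r_n),\qquad \alpha_j=\Big(\sqrt{r_n^2-h^2b_j^2/r_n^2},\ hb_j/r_n\Big).$$
These are well defined for large $n$, because $|hb_j/r_n|\le Cr_n^2$. Write $\dot\alpha=d\alpha/dh$. Each $\alpha_j$ has constant length, so for $1\le k\le M$,
$$\alpha'\Lambda^{k-1}\dot\alpha=0,\qquad \omega'\Lambda^{k-1}\dot\alpha=g_k,\qquad |\dot\alpha|\le Cs^{1-m}/r_n . \tag{6}$$

Let $U$ be a $v\times2M$ matrix with independent $N(0,1/v)$ entries, and put
$$\Gamma(h,U)=I+g_0h[e_W,e_Y]+[e_W,U\alpha]+[e_Y,U\omega]+U\Lambda U'.$$
Let $\chi$ be a fixed smooth function of $\|U\|_F^2$, with values in $[0,1]$, equal to $1$ below $4M$ and to $0$ above $8M$. Write $\langle\,\cdot\,\rangle=\mathbb E_U(\chi\,\cdot\,)$. The event $\|U\|_F^2\ge4M$ has negligible probability. On the support of $\chi$ we have $\|\Gamma-I\|=o(1)$ uniformly, so Condition 1(b) holds and $\sigma,\tau\to1$.

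Except with negligible probability, every row of $U$ has squared length at most $(\log^2n)/v$. When this holds and $\chi\ne0$,
$$\|K-I\|_{\max}=\|U\Lambda(I+U'U\Lambda)^{-1}U'\|_{\max}\le2s(\log^2n)/v\le\delta/v .$$
Thus $\Gamma(h,U)$ defines a parameter in $\Theta_\delta$ except with negligible probability.

*Step 2: the derivative along the curve.* Let $f(\Gamma)$ be either $\mathbb E_\Gamma T$ or $\beta_0(\Gamma)$. Then
$$\frac d{dh}\langle f\rangle=g_0\langle\mathcal D_0(e_Y)f\rangle+\langle\mathcal D_0(U\dot\alpha)f\rangle .$$
For a nonrandom $x\in\mathbb R^{2M}$, the derivative of $\Gamma$ with respect to $U$ in the direction $e_ix'$ is
$$[\,e_i,\ (\alpha'x)e_W+(\omega'x)e_Y+U\Lambda x\,].$$
We have $\mathcal D_k(Ux)=\sum_i(Ux)_i\mathcal D_k(e_i)$. Gaussian integration by parts and (2) therefore give
$$\langle\mathcal D_k(Ux)f\rangle=\frac1v\Big\langle\mathcal D_{k+1}\big((\alpha'x)e_W+(\omega'x)e_Y+U\Lambda x\big)f\Big\rangle , \tag{7}$$
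apart from a term in which $\chi$ is differentiated. That term is negligible for the vectors $x$ used below. Indeed, its integrand is bounded by a power of $n$ and vanishes unless $\|U\|_F^2\ge4M$.

Apply (7) with $x=\Lambda^k\dot\alpha$ for $k=0,\dots,M-1$. By (6), every term containing $\mathcal D_{k+1}(e_W)$ vanishes. Up to a negligible error, we obtain
$$\frac d{dh}\langle f\rangle=\Big\langle\sum_{k=0}^mg_kv^{-k}\mathcal D_k(e_Y)f\Big\rangle+v^{-M}\big\langle\mathcal D_M(U\Lambda^M\dot\alpha)f\big\rangle . \tag{8}$$
On the support of $\chi$, $|U\Lambda^M\dot\alpha|\le Cs^{M+1-m}/r_n=o(n^{-q-1})$.

*Step 3: the speed of the mean of $T$.* Take $f=\mathbb E_\Gamma T$. Since $\gamma$ is bounded below, Lemma 1(b) shows that the last term in (8) is $o(1)$. Moreover,
$$\sum_{k=0}^mg_k^2v^{-2k}n^{k+1}v^k=\frac n{\kappa_m^2}\sum_{k=0}^m\gamma^k=\frac n{\kappa_m}.$$
Lemma 1(c) and Step 1 now give, uniformly in $h$,
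$$\Big|\frac d{dh}\langle\mathbb E_\Gamma T\rangle\Big|\le(1+o(1))\{n\mathcal V_\delta(T)/\kappa_m\}^{1/2}+o(1). \tag{9}$$

*Step 4: the speed of $\beta_0$.* Write $\Gamma=I+E$. The Neumann series for the normal equations gives
$$\beta_0(\Gamma)=\sum_{k\ge0}(-1)^k\sum_{i_1,\dots,i_k\in\{W,1,\dots,v\}}E_{Wi_1}E_{i_1i_2}\cdots E_{i_kY},$$
where the term with $k=0$ is $E_{WY}$. On $\|E\|\le1/2$, each derivative of fixed order, in directions of bounded spectral norm, is bounded by a constant. In particular, the last term in (8) is again $o(1)$.

For distinct $i_1,\dots,i_k\in\{1,\dots,v\}$, the derivative
$$\partial_{[e_W,e_{i_1}]}\partial_{[e_{i_1},e_{i_2}]}\cdots\partial_{[e_{i_k},e_Y]}\beta_0$$
equals $(-1)^k$ at $\Gamma=I$, because only one walk from $W$ to $Y$ uses each of these edges exactly once. It equals $(-1)^k+O(\|E\|)$ nearby. Only a fraction $O(1/v)$ of the tuples have a repeated index. Hence $v^{-k}\mathcal D_k(e_Y)\beta_0=(-1)^k+o(1)$ on the support of $\chi$. Since $\sum_k(-1)^kg_k=\sum_k|g_k|=1$, equation (8) yields
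$$\frac d{dh}\langle\beta_0\rangle=1+o(1) \tag{10}$$
uniformly in $h$.

Finally, $\langle\mathbb E_\Gamma T-\beta_0\rangle=o(h_0)$ at both $h=0$ and $h=h_0$. Integrating (9) and (10) over $[0,h_0]$ gives $\{n\mathcal V_\delta(T)/\kappa_m\}^{1/2}\ge1-o(1)$. ∎

#### 2.2.3 Proof of Theorem 1

We may restrict attention to those $n$ for which $\mathcal V(T)\le\kappa_m/n$. Then $\sup_\Theta\mathbb ET^2\le n^{C}$ for large $n$. Truncating $T$ to $[-n^q,n^q]$ changes its mean by at most $n^{C-q}$. It does not increase its variance, since truncation is a 1-Lipschitz map.

Apply Proposition 1 to the truncated estimator, with $c/(3m)$ in place of $c$, so that $\delta=n^{-c/m}\eta$. For a sufficiently large fixed $q$,
$$\mathcal B_\delta(\bar T)\le2n^{-c/m}\delta^{m-1},\qquad \mathcal V_\delta(\bar T)\le\mathcal V(T)+o(1/n).$$
Proposition 2 applies to $\bar T$ and proves the theorem. ∎

**Remark 1** Theorem 1 places no restriction on the form or the computational cost of $T$. In particular, it covers every procedure that selects a graph and then fits the regression.

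### 2.3 Graph Estimation and a Matching Estimator

Fix $m\ge1$ and $c>0$, and assume in this section the following condition.

**Condition 3** *$\eta\le n^{-c}$ and $\gamma^m\le n^{1-2c}$.*

Put $J=\lceil2m/c\rceil$ and split the sample into folds $0,1,\dots,2J$. Every fold except the last has $\lfloor n/\log n\rfloor$ observations. The last has $(1-o(1))n$.

#### 2.3.1 Estimation of the Concentration Matrix

We use the linear program of Cai et al. (2011) and the symmetrization of Yuan (2010). Let $\hat\Sigma$ be the average of $XX'$ over fold 0, and put $\lambda=C_0(\log n)/\sqrt n$. Let the $j$th column of $\tilde K$ minimize $\|w\|_1$ subject to $\|\hat\Sigma w-e_j\|_{\max}\le\lambda$. Let $\hat K$ be a symmetric matrix closest to $\tilde K$ in the norm given by the largest absolute column sum. If a program is infeasible or $\|\hat K\|>2L$, set $\hat K=I$.

**Lemma 2** *For a large enough constant $C_0$, $\|\hat K-K\|\le C\eta\log n$ with probability $1-O(n^{-m})$, uniformly over $\Theta$.*

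*Proof.* The coordinates of $X$ and $KX$ have variances at most $L$. Bernstein's inequality and a union bound give $\|\hat\Sigma-\Sigma\|_{\max}\le\lambda$ and $\|\hat\Sigma K-I\|_{\max}\le\lambda$ with the stated probability. The columns of $K$ are then feasible, and each has at most $d+1$ nonzero entries. By minimality, a column $w$ of $\tilde K-K$ satisfies $\|w\|_1\le2\sqrt{d+1}\,|w|$. Thus
$$\frac{\|w\|_1^2}{4L(d+1)}\le w'\Sigma w\le w'\hat\Sigma w+\lambda\|w\|_1^2\le2\lambda\|w\|_1+\lambda\|w\|_1^2 .$$
Since $d\lambda\to0$, we get $\|w\|_1\le16L(d+1)\lambda$. Symmetrization at most doubles this bound. The spectral norm of a symmetric matrix is at most its largest absolute column sum, so the claim follows. ∎

#### 2.3.2 Estimation of Residual Covariances

On a fold of size $N$, let $\mathbb U$ denote the average of a kernel over all ordered tuples of distinct observations. Subscripts in a kernel label those observations. For scalar variables $P$ and $Q$, define
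$$\hat\psi(P,Q)=\mathbb U[P_0Q_0]-\sum_{k=1}^m\mathbb U\Big[P_0X_0'\hat K\prod_{t=1}^{k-1}(I-X_tX_t'\hat K)\,X_kQ_k\Big]. \tag{11}$$
This is a higher-order influence function statistic in the sense of Robins et al. (2008). Kong & Valiant (2018) use closely related statistics. We need its variance with the exact leading constant. Put $C_r=1+2r^2+2r^4$.

**Lemma 3** *Condition on $\hat K$, and put $F=I-\Sigma^{1/2}\hat K\Sigma^{1/2}$. On each of the folds $1,\dots,2J$, the statistics $\hat\psi(W,W)-\tau^2$ and $Z=\hat\psi(W,Y-\beta_0W)$ have means $O(\|F\|^m)$ and variances $O(\kappa_mn^{-1}\log^{m+1}n)$. On the last fold, if $\|F\|=o(1)$, then*
$$\operatorname{var}(Z)\le(1+o(1))\,C_r\tau^2\sigma^2\kappa_m/n .$$

*Proof.* Put
$$z=\Sigma^{-1/2}X,\quad \tilde\pi=\Sigma^{1/2}\pi,\quad \tilde\beta=\Sigma^{1/2}\beta,\quad H=I-F,\quad A_t=I-Hz_tz_t'.$$
The $k$th kernel in (11) is $P_0z_0'A_1\cdots A_{k-1}Hz_kQ_k$. Reversing the labels shows that $\hat\psi$ is symmetric in $P$ and $Q$. If $Q=z'w$, then $Hz_kQ_k=(I-A_k)w$, and (11) telescopes to $\mathbb U[P_0z_0'A_1\cdots A_mw]$. Hence
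$$
\begin{aligned}
Z={}&\hat\psi(u,\epsilon)+\mathbb U[u_0z_0'A_1\cdots A_m\tilde\beta]\\
&+\mathbb U[\epsilon_0z_0'A_1\cdots A_m\tilde\pi]+\mathbb U[\tilde\pi'z_0z_0'A_1\cdots A_m\tilde\beta].
\end{aligned}\tag{12}
$$
Its mean is $\tilde\pi'F^m\tilde\beta$. The same formula, with $(u,\tilde\pi)$ in place of $(\epsilon,\tilde\beta)$, shows that $\hat\psi(W,W)$ has mean $\tau^2+\tilde\pi'F^m\tilde\pi$.

Put $G_t=z_tz_t'-I$. Expand both statistics using
$$A_t=-G_t+F+FG_t,\qquad H=I-F,\qquad z_0z_0'=I+G_0.$$
After centring, we obtain a fixed number of U-statistics of orders $j\le m+1$, whose kernels have mean zero in each argument. For nonrandom vectors,
$$\mathbb E|G_tw|^2=(v+1)|w|^2,\qquad \mathbb E(w_1'G_tw_2)^2\le2|w_1|^2|w_2|^2 .$$
Also $\mathbb E(z'w)^2=|w|^2$, $\mathbb E|z|^2=v$ and $\|F\|\le C$. A kernel of order $j$ therefore has second moment $O(v^{j-1})$, and its U-statistic has variance $O(v^{j-1}/N^j)$. This proves the first variance bound. Terms containing $F$ gain a further factor $O(\|F\|^2)$. For the last claim it thus suffices to take $F=0$.

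Let $\Pi_k$ be the sum of the products of $G_1,\dots,G_k$ in all $k!$ orders. We claim that, for $k\ge1$ and unit vectors $w_1,w_2$,
$$\mathbb E(w_1'\Pi_kw_2)^2=k!\,v^{k-1}\{1+(w_1'w_2)^2+O(1/v)\}. \tag{13}$$
To see this, fix the order in the first factor and expand using
$$\mathbb E\{(G_t)_{ij}(G_t)_{i'j'}\}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}.$$
Each term is a product of two inner products of $w_1,w_2$, times one factor $v$ for each closed loop of indices. Each matrix product has $k-1$ internal indices, and every loop uses at least one from each product. There are $k-1$ loops only when the second product traverses the same path as the first, forwards or backwards. These two cases give $1$ and $(w_1'w_2)^2$, proving (13).

Summing (13) over orthonormal bases gives
$$\mathbb E|\Pi_kw|^2=(1+o(1))k!\,v^k|w|^2,\qquad \mathbb E\|\Pi_k\|_F^2=(1+o(1))k!\,v^{k+1}.$$
In each U-statistic, group the summands that differ only in the order of the $G$'s. Different groups are uncorrelated, as are U-statistics of different orders. The four terms of (12) are also uncorrelated, because they have different parities in $u$ and $\epsilon$. For $N\sim n$, their variances are at most $(1+o(1))/n$ times
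$$\tau^2\sigma^2\kappa_m,\qquad \tau^2|\tilde\beta|^2\gamma^m,\qquad \sigma^2|\tilde\pi|^2\gamma^m,\qquad 2|\tilde\pi|^2|\tilde\beta|^2(\gamma^{m-1}+\gamma^m),$$
respectively. By Condition 1(b), the sum of these four numbers is at most $C_r\tau^2\sigma^2\kappa_m$. ∎

#### 2.3.3 Estimation of the Coefficient

Write $\hat\psi_l$ for (11) computed on fold $l$. For $j=1,\dots,J$, let $\hat\tau_j^2$ be $\hat\psi_{2j-1}(W,W)$ truncated to $[L^{-2},L^2]$. Define
$$T_0=0,\qquad T_j=T_{j-1}+\hat\tau_j^{-2}\,\hat\psi_{2j}(W,\,Y-T_{j-1}W).$$
The iteration reduces the bias caused by dividing by an estimate of $\tau^2$. For fixed $m$ and $c$, the estimator $T_J$ can be computed in polynomial time.

**Theorem 2** *Under Conditions 1, 2 and 3,*
$$\mathcal B(T_J)\le C(\eta\log n)^m,\qquad
\mathcal R(T_J)^{1/2}\le(1+o(1))(C_r\kappa_m/n)^{1/2}+C(\eta\log n)^m .$$

*Proof.* Condition on $\hat K$, and let $\|\cdot\|_2$ denote the conditional root mean square. Put
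$$\varphi_j=1-\hat\tau_j^{-2}\hat\psi_{2j}(W,W),\qquad Z_j=\hat\psi_{2j}(W,Y-\beta_0W).$$
By bilinearity,
$$T_j-\beta_0=\varphi_j(T_{j-1}-\beta_0)+\hat\tau_j^{-2}Z_j. \tag{14}$$
In each product on the right, the two factors are independent.

Suppose that the event in Lemma 2 holds, so that $\|F\|\le C\eta\log n$. Lemma 3 and Condition 3 give $\|\varphi_j\|_2\le n^{-c/2}$ for large $n$, and $\|\hat\tau_j^{-2}\|_2=(1+o(1))\tau^{-2}$. Iterating (14) gives
$$|\mathbb E(T_J\mid\hat K)-\beta_0|\le Ln^{-Jc/2}+C\|F\|^m$$
and
$$\|T_J-\beta_0\|_2\le(1+o(1))\tau^{-2}\|Z_J\|_2+Cn^{-c/2}\sum_{j<J}\|Z_j\|_2+Ln^{-Jc/2}.$$
Since $n^{-Jc/2}\le n^{-m}\le\eta^m$, Lemma 3 gives both claims on this event.

Off the event, we still have $\|F\|\le C$, so Lemma 3 and (14) give $\|T_J-\beta_0\|_2\le C$. The contribution to the bias and to the mean squared error is $O(n^{-m})=O(\eta^{2m})$. ∎

**Remark 2** If $\Sigma$ is known, we may take $\hat K=K$ and $m=1$. When $v$ is proportional to $n$, the same proof then bounds the standardized risk by $(1+o(1))C_r(1+\gamma)/n$. For weak confounding, the terms $\gamma^2,\gamma^3,\dots$ below are therefore the cost of not knowing the covariate distribution.

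## 3. Results

We now combine Theorems 1 and 2. Conditions 1 and 2 remain in force.

### 3.1 The Number of Covariates Proportional to n

**Theorem 3** *Suppose that $v/n\to\gamma_0\in(0,\infty)$.*

*(a) Let $\log d/\log n\to a\in(0,1/2)$, where $1/(1-2a)$ is not an integer. With $m=\lceil1/(1-2a)\rceil$,*
$$\sum_{k=0}^m\gamma_0^k\ \le\ \liminf n\mathcal R^*\ \le\ \limsup n\mathcal R^*\ \le\ (1+2r^2+2r^4)\sum_{k=0}^m\gamma_0^k .$$

*(b) Let $\liminf\log d/\log n\ge1/2$. Then $n\mathcal R^*\to1/(1-\gamma_0)$ if $\gamma_0<1$, and $n\mathcal R^*\to\infty$ if $\gamma_0\ge1$.*

*(c) If $\gamma_0\ge1$, then $\mathcal R^*=O(1/n)$ if and only if $\limsup\log d/\log n<1/2$.*

*Proof.* (a) The choice of $m$ gives $\eta^m\le n^{-1/2-c}$ and $\eta^{m-1}\ge n^{-1/2+2c}$ for some small $c>0$ and all large $n$. Theorem 2 yields the upper bound. Any estimator with $\mathcal R(T)=O(1/n)$ has $\mathcal B(T)=O(n^{-1/2})$, so Theorem 1 applies to it. Since $\mathcal R(T)\ge\mathcal V(T)$, the lower bound follows.

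(b) The risk $\mathcal R^*$ is nondecreasing in $d$. For the lower bound, replace $d$ by $\min(d,\lfloor\sqrt n\rfloor)$, so that $\eta=n^{-o(1)}$. The argument in (a), applied along any subsequence on which $n\mathcal R^*$ is bounded, gives $\liminf n\mathcal R^*\ge\sum_{k\le m}\gamma_0^k$ for every fixed $m$. Now let $m\to\infty$. If $\gamma_0<1$, least squares has standardized risk $1/(n-v-2)$ and attains the bound.

(c) If $\limsup\log d/\log n<1/2$, apply Theorem 2 with a large enough fixed $m$. Otherwise, apply (b) along a subsequence. ∎

Table 1 shows the first steps of the resulting staircase.

Table 1. The limiting value of $n\mathcal R^*$ as $n\to\infty$ and then $r\to0$, for $d=n^{a+o(1)}$.

| Degree exponent | Limiting value |
|---|---|
| $0<a<1/4$ | $1+\gamma_0+\gamma_0^2$ |
| $1/4<a<1/3$ | $1+\gamma_0+\gamma_0^2+\gamma_0^3$ |
| $1/3<a<3/8$ | $1+\gamma_0+\gamma_0^2+\gamma_0^3+\gamma_0^4$ |
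| $a\ge1/2$ | $1/(1-\gamma_0)$ if $\gamma_0<1$; infinite otherwise |

### 3.2 The Number of Covariates a Power of n

**Theorem 4** *Suppose that $d\to\infty$, $\log d/\log n\to a\in[0,1/2)$ and $\log v/\log n\to b\in[1,\infty)$. Then $\mathcal R^*=n^{-\zeta+o(1)}$, where*
$$\zeta=\max_{m=0,1,2,\dots}\min\{\,m(1-2a),\ 1-m(b-1)\,\}.$$

*Proof.* If $\zeta=0$, the upper bound is attained by $T=0$. Otherwise, a maximizing $m$ is positive and satisfies Condition 3 for some $c>0$. Theorem 2 then gives the upper bound.

For the lower bound, let $m\ge1$ be the smallest integer with $m(1-2a)\ge1-m(b-1)$. The minimum in the definition of $\zeta$ equals $1-m(b-1)$ at $m$ and $(m-1)(1-2a)$ at $m-1$. Both numbers are therefore at most $\zeta$. For every fixed $c>0$, Theorem 1 gives
$$\mathcal R^*\ge(1-o(1))\min\{n^{-2c}\eta^{2(m-1)},\ \kappa_m/n\}\ge n^{-\zeta-2c-o(1)}.$$
Since $c$ is arbitrary, the result follows. ∎

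In particular, under the assumptions of Theorem 4, a polynomial rate of convergence is possible exactly when $b<2$.

### 3.3 Unbiased Estimation

**Corollary 1** *Let $d\to\infty$, however slowly. Suppose that $T$ is unbiased on $\Theta$, or more generally that $\mathcal B(T)$ is negligible.*

*(a) If $v/n\to\gamma_0<1$, then $\liminf n\mathcal V(T)\ge1/(1-\gamma_0)$, the value for least squares.*

*(b) If $v\ge n$, then $n\mathcal V(T)\to\infty$.*

*(c) If $v\ge n^{1+c}$ for some $c>0$, then $\mathcal V(T)$ grows faster than every power of $n$.*

*Proof.* We may decrease $d$ to $\min(d,\lfloor\sqrt n\rfloor)$. Theorem 1 then gives $n\mathcal V(T)\ge(1-o(1))\kappa_m$ for every fixed $m$, and all three statements follow. ∎

## 4. Discussion

The results show both the reach and the limit of the proposal of Aldahmani & Dai (2015). A sparse graph can replace sparsity of the coefficients even when the graph is unknown. With $v\ge n$ proportional to $n$, it gives the root-$n$ rate exactly when the degree is polynomially smaller than $\sqrt n$. Exact unbiasedness, however, is incompatible with that rate once the degree bound tends to infinity. This does not conflict with the unbiasedness of the GLSE for a given graph.

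Several cases are not settled here. We have not found the constant at the critical exponents $a=0,1/4,1/3,3/8,\dots$, and for fixed $r$ Theorem 3(a) determines it only within the factor $1+2r^2+2r^4$. The lower bound needs $d\to\infty$, and the graphs in its proof need not be decomposable, so the risk over unknown decomposable graphs may be smaller. The lower bounds remain valid for any larger class of distributions, but the upper bound has been proved only for Gaussian data.

## References

Aldahmani, S., & Dai, H. (2015). Unbiased estimation for linear regression when n < v. *International Journal of Statistics and Probability, 4*(3). doi:10.5539/ijsp.v4n3p61

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā, 8*, 1–14.

Bradic, J., Fan, J., & Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics, 50*, 615–639.

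Cai, T. T., Liu, W., & Luo, X. (2011). A constrained ℓ1 minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association, 106*, 594–607.

Cai, T. T., & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics, 39*, 1012–1041.

Celentano, M., & Montanari, A. (2021). CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *The Annals of Probability, 34*, 2061–2076.

Chen, X., Liu, L., & Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika, 101*, 269–284.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems, 31*.

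Liu, L., Mukherjee, R., Newey, W. K., & Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Robins, J., Li, L., Tchetgen, E., & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections, 2*, 335–421.

van de Geer, S., Bühlmann, P., Ritov, Y., & Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics, 42*, 1166–1202.

Verzelen, N., & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli, 24*, 3683–3710.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research, 11*, 2261–2286.

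Zhang, C.-H., & Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B, 76*, 217–242.
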